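# Structural Rules and Decidability in BI Sequent Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provability in BI is undecidable, but it becomes decidable when the multiplicative structural connective is given weakening. We determine exactly which structural rules for that connective have this effect. The sequent calculus LBI with Cut, extended by a finite set of such rules, is decidable if and only if it derives $p*q\vdash 1\vee p\vee q$. This happens if and only if one of the rules fails in a fixed four-element algebra. The same condition characterises the finite model property.

## 1 Introduction

The logic BI of bunched implications [11] combines intuitionistic logic with multiplicative intuitionistic linear logic. Each component is decidable, and their combination is not [5]. Since the components differ only in their structural rules, it is natural to ask which choices of structural rules make the combination decidable. We answer this for all finite sets of rules on the multiplicative side.

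### 1.1 Logic BI and its structural extensions

Antecedents in the sequent calculus LBI [12] are built with two connectives. The semicolon stands for $\wedge$ and has weakening and contraction. The comma stands for $*$, with unit $1$, and has neither. Variants of BI arise by adding rules for the comma, such as

$$
\frac{\Gamma(1)\vdash H}{\Gamma(\Delta)\vdash H}\qquad
\frac{\Gamma(\Delta,\Delta)\vdash H}{\Gamma(\Delta)\vdash H}\qquad
\frac{\Gamma(\Delta_1)\vdash H\quad\Gamma(\Delta_2)\vdash H}{\Gamma(\Delta_1,\Delta_2)\vdash H}.
$$

These are weakening, contraction and mingle. Writing $xy$ for $x*y$, they express the inequations $x\le1$, $x\le x^2$ and $xy\le x\vee y$. The first gives affine BI. We consider every rule that expresses an inequation between a product and a finite join of products.

### 1.2 Research problems and contributions

Arisaka [1], motivated by the termination of proof search, gave a calculus in which the structural rules of LBI are absorbed into its logical rules. He observed that contraction must apply to whole structures, and that its analysis is complicated by weakening and by the multiplicative unit. Structures are still duplicated in his left implication rules.

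Galatos, Jipsen, Knudstorp and Ramanayake [5] have since proved BI undecidable, so no reformulation can give it a terminating proof search. Their theorem also covers BI with multiplicative contraction. In the other direction, Galatos and Jipsen [4] proved the finite embeddability property when the comma has weakening. Neither result covers mingle, or $x^3\le x^2$, or any other rule $x^m\le x^n$ with $m>n\ge1$.

We show that one law decides all cases. We call it *weak mingle*:

$$xy\le 1\vee x\vee y.\tag{WM}$$

**Main result (Theorem 4).** *For a finite set $R$ of structural rules for the comma, the calculus $\mathrm{LBI}+R$, with Cut, is decidable iff it has the finite model property, iff it derives (WM), iff some rule of $R$ fails in the four-element algebra $\mathbf C$ of Section 3.*

Each direction has its own obstacle. For undecidability we need a model of computation that satisfies all the rules valid in $\mathbf C$ at once, including such strong ones as $xy\le x^2\vee y$ and $xyz\le xy\vee yz\vee xz$. Our model has a grid in which vertical steps may drift to the right, and we simulate counters in a way that tolerates the drift.

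For decidability, parts of a structure can no longer be deleted as they can under weakening, and two equal resources may cancel to the unit. We prove that finitely generated distributive lattice-ordered commutative monoids satisfying (WM) nevertheless have no infinite ascending chain.

### 1.3 Structure of the remaining sections

Section 2 fixes terminology. Section 3 introduces two algebras and relates them to structural rules. Section 4 proves the classification, with two longer arguments placed in the appendices. Section 5 compares it with earlier work.

## 2 BI Proof Theory and BI-Algebras – Preliminaries

Formulas are built from variables and $\top,\bot,1$ with $\wedge,\vee,\supset,*$ and $\mathbin{-\!*}$. We write $\neg F$ for $F\supset\bot$. Structures are built from formulas with ";" and ",", and $\Gamma(-)$ is a structure with a hole. LBI is the calculus of [1, Fig. 1], including Cut.

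**Definition 1 (Multiplicative structural rules).** A *monomial* is a product of variables, the empty product being $1$. A *multiplicative structural rule*, or simply a *rule*, is an inequation $m_0\le m_1\vee\dots\vee m_k$ in which $k\ge0$ and each $m_i$ is a monomial. It stands for the inference

$$\frac{\Gamma(m_1)\vdash H\quad\cdots\quad\Gamma(m_k)\vdash H}{\Gamma(m_0)\vdash H}$$

where variables range over structures and products are read as commas. Variables may be repeated on either side. $\mathrm{LBI}+R$ is LBI with the rules in $R$ added.

**Definition 2 (BI-algebras).** A *BI-algebra* is a Heyting algebra with a commutative monoid $(*,1)$ and an operation $\mathbin{-\!*}$ such that $xy\le z$ iff $y\le x\mathbin{-\!*}z$. A sequent $\Gamma\vdash F$ is *valid* in it if $\Gamma\le F$ under every valuation, reading ";" as $\wedge$ and "," as $*$.

**Lemma 1 (Algebraic completeness).** *A sequent is derivable in $\mathrm{LBI}+R$ iff it is valid in all BI-algebras that satisfy $R$.*

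*Proof.* For empty $R$ this is the usual Lindenbaum argument; see [12] and [5, Section 2]. An added rule is sound wherever its inequation holds, because contexts preserve finite joins. Conversely, using the rule with the empty context and $H=m_1\vee\dots\vee m_k$ shows that the Lindenbaum algebra satisfies the inequation. ∎

**Definition 3 (Finiteness properties).** $\mathrm{LBI}+R$ has the *finite model property* if every underivable sequent fails in a finite BI-algebra satisfying $R$. A class of algebras has the *finite embeddability property* (FEP) if every finite subset $B$ of a member injects into a finite member, preserving each operation whenever its arguments and value lie in $B$.

## 3 C and W: Two Algebras for Structural Rules

### 3.1 A test for weak mingle

**Definition 4 (The algebra C).** $\mathbf C$ is the chain $\bot<1<e<\top$, where $\bot$ is absorbing for $*$, $1$ is neutral, and the product of any two elements of $\{e,\top\}$ is $\top$.

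The product preserves finite joins, so $\mathbf C$ is a BI-algebra.

**Proposition 1 (Test for weak mingle).** *$\mathrm{LBI}+R$ derives $p*q\vdash1\vee p\vee q$ iff some rule of $R$ fails in $\mathbf C$.*

*Proof.* The sequent fails in $\mathbf C$ at $p=q=e$. So it is underivable if $\mathbf C$ satisfies $R$.

Conversely, suppose it is underivable. Then some BI-algebra satisfying $R$ has elements with $xy\not\le s$, where $s=1\vee x\vee y$. It follows that $\bot<1<s<s^2\le s^3\le\cdots$. These elements are closed under $\vee$ and $*$. Sending $s$ to $e$ and all higher powers to $\top$ maps them onto $\mathbf C$ and preserves $\bot,1,\vee,*$. Hence $\mathbf C$ satisfies $R$. ∎

### 3.2 An infinite model of the rules valid in C

**Definition 5 (The algebra W).** Call the elements of $\mathbb Z\times\mathbb N$ *cells*. Let $U$ consist of the cells and five further points, with the following *sorts*.

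| point | $\mathsf a$ | $\mathsf b$ | any cell | $\mathsf o$ | $\mathsf g$ | $\mathsf h$ |
|---|---|---|---|---|---|---|
| sort | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |

Two points of $U$ *overlap* if their sorts meet. Let $W=U\cup\{\varepsilon\}$, and define a commutative operation $\circ:W^2\to\mathcal P(W)$ as follows. Put $\varepsilon\circ u=\{u\}$, and put $u\circ v=U$ when $u$ and $v$ overlap. The remaining cases are

$$
\begin{aligned}
\mathsf a\circ\mathsf b&=\{\mathsf o\},\qquad \mathsf a\circ\mathsf h=\mathsf b\circ\mathsf g=\{\mathsf g,\mathsf h\},\\
\mathsf a\circ(i,n)&=\{(i+1,n),\ \mathsf g\},\\
\mathsf b\circ(i,n)&=\{(j,n+1):j\ge i\}\cup\{\mathsf h\},\\
\mathsf o\circ(i,n)&=\{(j,n+1):j> i\}\cup\{\mathsf g,\mathsf h\}.
\end{aligned}
$$

$\mathbf W$ is the Boolean algebra $\mathcal P(W)$ with $1=\{\varepsilon\}$ and $X*Y=\bigcup\{u\circ v:u\in X,\ v\in Y\}$.

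**Lemma 2.** *$\mathbf W$ is a BI-algebra. A product of points that has two overlapping factors equals $U$.*

*Proof.* The product preserves unions, so it has a residual. Associativity need only be checked for $u,v,w\in U$.

Suppose two of them overlap. If these are $u$ and $v$, then $w\in u\circ v$. Otherwise the sorts of the members of $u\circ v$ cover those of $u$ and $v$. In both cases a member of $u\circ v$ overlaps $w$, so $(u\circ v)\circ w=U$. By commutativity every bracketing gives $U$.

If no two overlap, the points are $\mathsf a$, $\mathsf b$ and a cell $s$. The displayed equations show that $\mathsf a\circ(\mathsf b\circ s)$ and $\mathsf b\circ(\mathsf a\circ s)$ both equal $\mathsf o\circ s$.

The second assertion holds because $U\circ w=U$ for all $w\in W$. ∎

**Proposition 2 (Transfer of rules).** *Every rule valid in $\mathbf C$ is valid in $\mathbf W$.*

*Proof.* Let the rule be $x_1\cdots x_n\le m_1\vee\dots\vee m_k$, where the $x_i$ need not be distinct. Let $V$ be a valuation in $\mathbf W$, and let $z\in u_1\circ\dots\circ u_n$ with $u_i\in V(x_i)$. We find weights $\omega_i\in\{1,e\}$ such that, for all exponents $k_i\ge0$,

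$$\prod_i\omega_i^{k_i}\ge\prod_i\omega_i\ \text{ in }\mathbf C\quad\Longrightarrow\quad z\in u_1^{k_1}\circ\dots\circ u_n^{k_n}.\tag{1}$$

If every $u_i$ is $\varepsilon$, take all weights to be $1$. If exactly one $u_i$ lies in $U$, give it weight $e$ and the others weight $1$. Then $z=u_i$, which lies in every positive power of $u_i$.

Otherwise we give weight $e$ to two positions $i\ne j$ and weight $1$ to the rest. The premise of (1) then says $k_i+k_j\ge2$. There are two cases.

- Two of the factors overlap. Choose those two. The product in (1) is $U$, which contains $z$.
- No two overlap. Then the factors in $U$ are either two in number, or they are $\mathsf a,\mathsf b$ and a cell $s$. Since $\mathsf o\circ s\subseteq(\mathsf a\circ s)\cup(\mathsf b\circ s)$, we can choose two of them with $z\in u_i\circ u_j$. If a factor in $U$ has exponent at least $2$, the product in (1) is $U$. If none has, it is $u_i\circ u_j$ or $u_1\circ\dots\circ u_n$.

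This proves (1). Now interpret each variable $x$ in $\mathbf C$ as $\bigvee\{\omega_i:x_i=x\}$. As $\mathbf C$ is a chain satisfying the rule, some $m_l$ has value at least $\prod_i\omega_i>\bot$. So every variable of $m_l$ is among the $x_i$. Replace each by a point $u_i$ of largest weight for that variable. Then (1) gives $z\in V(m_l)$. ∎

## 4 Main Properties of LBI + R

### 4.1 Undecidability

**Theorem 1 (Undecidability).** *Every set of sequents that contains those derivable in LBI, and whose members are valid in $\mathbf W$, is undecidable. In particular, if $\mathbf C$ satisfies $R$, then $\mathrm{LBI}+R$ is undecidable, with or without the law of excluded middle.*

*Proof.* Appendix A computes from each two-counter machine a sequent that is derivable in LBI if the machine halts and fails in $\mathbf W$ otherwise. The second assertion follows by Proposition 2, since $\mathbf W$ is Boolean. ∎

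### 4.2 Ascending chains under weak mingle

**Definition 6 (WM-algebras).** A *WM-algebra* is a bounded distributive lattice with a commutative monoid $(*,1)$ that distributes over finite joins, including the empty one, and satisfies (WM). The two implications are not in its signature.

**Theorem 2 (Ascending chain condition).** *A finitely generated WM-algebra has no infinite strictly ascending chain.*

*Proof.* An infinite chain yields a forest recording how prime filters split into products. We shrink the forest until the finite set of generator patterns occurring in it is minimal, and then show that one more pattern can be removed. The full proof is in Appendix B. ∎

### 4.3 Finite embeddability

**Theorem 3 (FEP under weak mingle).** *Let $E$ be any set of inequations in $\wedge,\vee,*,1,\top,\bot$. The class of BI-algebras satisfying (WM) and $E$ has the FEP.*

*Proof.* We use a quotient by contexts, in the manner of [2, 4]. Let $B$ be a finite subset of such an algebra. We may assume $1,\top,\bot\in B$. Let $D$ be the WM-algebra generated by $B$. A *context* is a composite, possibly empty, of maps $x\mapsto d\wedge x$ and $x\mapsto dx$ with $d\in D$. On $D$ define

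$$x\lesssim y\quad\text{iff}\quad f(y)\le b\text{ implies }f(x)\le b,\ \text{ for all contexts }f\text{ and all }b\in B.$$

Contexts preserve finite joins. Hence this preorder contains $\le$ and is compatible with $\wedge,\vee,*$, and $x\lesssim y$ iff $x\vee y\lesssim y$. The associated quotient $D'$ is therefore a finitely generated WM-algebra, ordered by $\lesssim$, and it satisfies $E$. The identity context shows that

$$x\lesssim b\quad\text{iff}\quad x\le b\qquad(b\in B).\tag{2}$$

By Theorem 2, $D'$ has no infinite ascending chain. Suppose $x_0,x_1,\dots$ descends strictly in $D'$. Choose contexts $f_n$ and elements $b_n\in B$ with $f_n(x_{n+1})\le b_n$ and $f_n(x_n)\not\le b_n$. Passing to a subsequence, we have a single $b$ with $f_n(x_n)\not\le b$ and $f_i(x_n)\le b$ for all $i<n$.

Each $f_n$ is given by a term in the elements of $B$ and one variable $\xi$. Apply Theorem 2 to the free WM-algebra on $B\cup\{\xi\}$. For some $n$ it satisfies $f_n\le f_0\vee\dots\vee f_{n-1}$. Evaluating at $\xi=x_n$ gives a contradiction.

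So $D'$ has no infinite descending chain either, and each element is a finite join of join-irreducibles. If there were infinitely many of these, Ramsey's theorem would give an infinite antichain $j_0,j_1,\dots$ of them. By distributivity the joins $j_0\vee\dots\vee j_n$ would ascend strictly. Hence $D'$ is finite, and so it has both residuals and is a BI-algebra.

By (2), $B$ injects into $D'$. The operations of $D$ are preserved. If $b$, $b'$ and $b\mathbin{-\!*}b'$ lie in $B$, then (2) gives $bx\lesssim b'$ iff $x\lesssim b\mathbin{-\!*}b'$. So $\mathbin{-\!*}$ is preserved, and likewise $\supset$. ∎

### 4.4 The classification

**Theorem 4 (Classification).** *For a finite set $R$ of multiplicative structural rules, the following are equivalent.*

1. *Derivability in $\mathrm{LBI}+R$ is decidable.*
2. *Some rule of $R$ fails in $\mathbf C$.*
3. *$\mathrm{LBI}+R$ derives $p*q\vdash1\vee p\vee q$.*
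4. *The class of BI-algebras satisfying $R$ has the FEP.*
5. *$\mathrm{LBI}+R$ has the finite model property.*

*Proof.* The implications 1 ⇒ 2, 2 ⇒ 3 and 3 ⇒ 4 are Theorem 1, Proposition 1 and Theorem 3. For 4 ⇒ 5, apply the FEP to the values of the subterms of a refuted sequent. For 5 ⇒ 1, enumerate derivations and finite BI-algebras satisfying $R$ in parallel. ∎

Condition 2 can be checked mechanically, one rule at a time. So rules never cooperate to produce decidability.

**Corollary 1.** *For finite $R$, $\mathrm{LBI}+R$ is decidable iff $\mathrm{LBI}+\{r\}$ is decidable for some single $r\in R$.*

Evaluation in $\mathbf C$ also settles the knotted rules.

**Corollary 2.** *Let $m\ge1$, $n\ge0$ and $m\ne n$. LBI with the rule $x^m\le x^n$ is decidable iff $n\le1$. LBI with the two rules expressing $x^{n+1}=x^n$ is undecidable for every $n\ge2$.*

## 5 Conclusion

We have classified the extensions of BI by finitely many multiplicative structural rules. The closest results are [5] and [4].

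The main theorem of [5] applies to classes containing the algebra of sets of finite subsets of $\mathbb N$ under pointwise union. That algebra refutes $x^m\le x^n$ whenever $m>n$, as the set of singletons shows. The algebra $\mathbf W$ satisfies every rule that leaves BI undecidable. We take from [5, 7] the idea of obtaining a grid from associativity. The FEP results of [4] assume weakening. For BI-algebras, Theorem 3 replaces that assumption by (WM), and Theorem 4 shows that no weaker multiplicative rule suffices.

Without distributivity the picture is different. For commutative residuated lattices every knotted rule gives the FEP [14], while many other structural rules give undecidability [6].

Some questions remain. Theorem 3 allows further rules that mix the semicolon with the comma, but we do not classify such rules in the absence of (WM). For Boolean BI we prove only the undecidability half. Our decision procedure comes with no complexity bound.

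## Appendix A: Proof of Theorem 1

A *machine* has two counters, initially zero, and a finite set $Q$ of states with a start state $q_0$ and a halting state $q_h$. Each $q\ne q_h$ has a tested counter $\kappa(q)$, successors $q^=$ and $q^>$, and updates $\delta_1(q),\delta_2(q)\in\{-1,0,1\}$. From $q$ the machine moves to $q^=$ if counter $\kappa(q)$ is zero, and to $q^>$ otherwise. It then adds $\delta_k(q)$ to counter $k$.

Minsky's two-counter machines, whose halting problem is undecidable [9], take this form once each decrement is preceded by a test. We use only such machines, so the counters never become negative.

### A.1 The sequent

The propositional variables are $a,b,r,d,p_1,p_2,l_1,l_2$ and the states. Write

$$\alpha F=r\wedge(a*F),\qquad \beta F=r\wedge(b*F).$$

Let $Ax$ be the conjunction of the following formulas, where $k\in\{1,2\}$, and $q\ne q_h$ in (A3) and (A4).

- **(A1)** $(b*r)\supset\big(r\vee(a\mathbin{-\!*}\neg r)\big)$ and $(a*r)\supset\big(r\vee(b\mathbin{-\!*}\neg r)\big)$.
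- **(A2)** $r\supset\bigvee Q$; $\ \neg(q\wedge q')$ for $q\neq q'$; $\ \alpha q\supset q$; $\ \alpha l_k\supset l_k$.
- **(A3)** $\alpha^{1+\delta_k(q)}\beta(q\wedge p_k)\supset p_k$ and $\alpha^{1-\delta_k(q)}\beta(q\wedge l_k)\supset l_k$.
- **(A4)** $\alpha\beta(d\wedge q\wedge p_{\kappa(q)})\supset q^=$ and $\alpha\beta(d\wedge q\wedge\alpha l_{\kappa(q)})\supset q^>$.
- **(A5)** $\neg q_h$ and $\neg(d\wedge K)$, where $K=b\mathbin{-\!*}\big(r\supset(a\mathbin{-\!*}\neg(r\wedge d))\big)$.

Put $\theta=\top\mathbin{-\!*}Ax$ and $\rho=r\wedge\theta$. This way of making axioms reusable goes back to [3, 8]. The sequent of the machine is

$$\rho\wedge d\wedge q_0\wedge p_1\wedge p_2\wedge l_1\wedge l_2\ \vdash\ \bot.$$

### A.2 If the machine does not halt, the sequent fails in W

Let $\gamma_k(n)$ be the value of counter $k$ at time $n$. Interpret $a$ as $\{\mathsf a\}$, $b$ as $\{\mathsf b\}$, $r$ as the set of cells, and $d$ as the diagonal $\{(n,n):n\in\mathbb N\}$. Interpret $q$ as the set of cells $(i,n)$ such that $q$ is the state at time $n$. Finally put

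$$p_k=\{(i,n):i\ge n+\gamma_k(n)\},\qquad l_k=\{(i,n):i\ge n-\gamma_k(n)\}.$$

On sets of cells, $\alpha$ moves one step to the right, and $\beta$ moves to the next row and any distance to the right. Each conjunct of $Ax$ holds at all points:

- (A1) holds because $\mathsf a\circ\mathsf h$ and $\mathsf b\circ\mathsf g$ contain no cell.
- (A2) is immediate.
- For (A3), $\alpha^{1\pm\delta_k(q)}\beta$ takes a cell $(i,n)\in q$ with $i\ge n\pm\gamma_k(n)$ to cells $(j,n+1)$ with $j\ge n+1\pm\gamma_k(n+1)$.
- For (A4), $(n,n)\in p_k$ iff $\gamma_k(n)=0$, and $(n,n)\in\alpha l_k$ iff $\gamma_k(n)>0$.
- For (A5), $q_h$ is empty, and the path $(n,n),(n,n+1),(n+1,n+1)$ shows that $(n,n)\notin K$.

Thus $\theta=W$, and the cell $(0,0)$ lies in the antecedent.

### A.3 If the machine halts, the sequent is derivable

Fix a valuation in any BI-algebra. We have $\top*\theta\le\theta\le Ax$. Hence $\alpha$ and $\beta$ map elements below $\rho$ to elements below $\rho$. Moreover, if $F\supset G$ is a conjunct of $Ax$ and $x\le\theta\wedge F$, then $x\le G$.

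Let $x\le\rho$. By (A1), $bx\le\beta x\vee(a\mathbin{-\!*}\neg r)$. So

$$\beta\alpha x\le r\wedge abx\le\alpha\beta x\vee(r\wedge\neg r)=\alpha\beta x.$$

The converse is symmetric, so $\alpha$ and $\beta$ commute below $\rho$. By (A2), $x$ is the join of the elements $q'\wedge x$ for $q'\in Q$, and $\alpha(q'\wedge x)\le\rho\wedge q'$. Distinct states are disjoint below $\rho$, so

$$q\wedge\alpha x\le\alpha(q\wedge x).\tag{3}$$

Let $x_0$ be the value of the antecedent, and put $x_{n+1}=d\wedge\alpha\beta x_n$. We claim that, if the configuration at time $n$ is $(q,\gamma_1,\gamma_2)$, then

$$x_n\le\rho\wedge d\wedge q,\qquad \alpha^{\gamma_k}x_n\le p_k,\qquad x_n\le\alpha^{\gamma_k}(\rho\wedge l_k).$$

This is clear for $n=0$. Assume it for $n$, with $q\ne q_h$. If $\gamma_k=0$ then $x_n\le p_k$. If $\gamma_k>0$ then $x_n\le\alpha l_k$ by (A2). So (A4) puts $x_{n+1}$ below the correct next state. Write $\gamma=\gamma_k$ and $\delta=\delta_k(q)$. Commutation, (A2), (3) and (A3) give

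$$\alpha^{\gamma+\delta}x_{n+1}\le\alpha^{1+\delta}\beta\alpha^\gamma x_n\le\alpha^{1+\delta}\beta(\rho\wedge q\wedge p_k)\le p_k,$$

$$x_{n+1}\le\alpha\beta\alpha^\gamma(\rho\wedge q\wedge l_k)=\alpha^{\gamma+\delta}\alpha^{1-\delta}\beta(\rho\wedge q\wedge l_k)\le\alpha^{\gamma+\delta}(\rho\wedge l_k).$$

This proves the claim. At the halting time, $x_n=\bot$ by (A5). Whenever $x_{n+1}=\bot$, residuation gives $x_n\le K$, and so $x_n=\bot$ by (A5). Hence $x_0=\bot$, and Lemma 1 concludes. ∎

## Appendix B: Proof of Theorem 2

Let $D$ be a WM-algebra generated by a finite set $G$ that contains $1$ and $\top$. Write $x^+=1\vee x$, and $A^+=1\vee\bigvee A$ for a finite set $A$. By (WM),

$$x^+y^+=x^+\vee y^+,\qquad\text{and in particular}\qquad x^+x^+=x^+.$$

We use these identities without comment.

### B.1 Worlds and splits

Let $D_0$ be the closure of $G$ under $\wedge$. Let $D_{d+1}$ be the closure of $D_0\cup\{xy:x,y\in D_d\}$ under $\wedge$. These sets are finite and increasing, and every element of $D$ is a finite join of members of their union.

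A *world* is a prime filter of $D$. For a world $w$, let $w[d]$ be the least element of $w\cap D_d$. The *content* of $w$ is $c(w)=w[0]$. There are finitely many contents.

A *split* is a tuple $\sigma=(w,u,v,d)$ of three worlds and a *level* $d\in\mathbb N$, such that $xy\in w$ for all $x\in u$ and $y\in v$. Its components are written $w_\sigma,u_\sigma,v_\sigma,d_\sigma$. Put

$$x_\sigma=u[d],\qquad y_\sigma=v[d],\qquad t_\sigma=x_\sigma y_\sigma,\qquad T_\sigma=w[d+1].$$

Then $T_\sigma\le t_\sigma$, and both lie in $w$. For a sequence $(\sigma_n)$ we abbreviate these to $w_n,x_n,t_n$ and so on.

If $xy\in w$, there are worlds $u\ni x$ and $v\ni y$ that form a split with $w$. To see this, use the prime filter theorem twice. First choose $u\ni x$ disjoint from the ideal $\{x':x'y\notin w\}$. Then choose $v\ni y$ disjoint from the ideal $\{y':x'y'\notin w\text{ for some }x'\in u\}$.

We can therefore fix, for all $w$ and $d$, a finite set $S(w,d)$ of splits of the form $(w,u,v,d-1)$, empty when $d=0$, such that

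$$w[d]=c(w)\wedge\bigwedge_{\sigma\in S(w,d)}t_\sigma.\tag{4}$$

**Lemma 3 (Choice of conjuncts).** *Suppose $w_i[d_i]\notin w_n$ for all $i<n$. After passing to a subsequence, there are $\sigma_i\in S(w_i,d_i)$ with $t_{\sigma_i}\notin w_n$ for all $i<n$.*

*Proof.* Make $c(w_n)$ constant. By (4), each later world then omits one of the finitely many $t_\sigma$ with $\sigma\in S(w_i,d_i)$. Apply the pigeonhole principle for each $i$ in turn. ∎

**Lemma 4 (Absorption).** *For every world $w$ and every $d$, we have $c(w)^+\,w[d]^N\le w[d]^+$ for all large $N$.*

*Proof.* Say that $x$ *absorbs* $c$ if $c^+x^N\le x^+$ for some $N$, and hence for all larger $N$. An element absorbs itself. If $x$ absorbs $c$, it absorbs every $c'\le c$. By distributivity, the elements that absorb $c$ are closed under $\wedge$.

We use induction on $d$, the case $d=0$ being clear. Put $c=c(w)$. If $1\in w$ then $c^+=1$, and $N=1$ suffices. So let $1\notin w$, and consider $\sigma\in S(w,d)$.

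By (WM), $u_\sigma\subseteq w$ or $v_\sigma\subseteq w$. By symmetry assume the first, and write $x=x_\sigma$ and $y=y_\sigma$. Then $c\le c(u_\sigma)$, so $x$ absorbs $c$ by the induction hypothesis. Also $w[d]\le x$, so the conjunct $xy$ in (4) may be replaced by $s=x\wedge xy$. It remains to show that $s$ absorbs $c$.

For large $N$ we have $c^+s^N\le x^+$. Furthermore $x^+s\le x^+xy\le y\vee xy$, and so

$$x^+s^2\le yx\vee(xy)^2\le(xy)^+.$$

Hence $c^+s^{N+2}\le x^+\wedge(xy)^+=s^+$. ∎

### B.2 Good and bad sets in a forest

This subsection applies to any forest of finite trees with a reflexive relation $\preceq$ on its nodes. Transitivity is not assumed.

An infinite sequence $(\sigma_n)$ is *bad* if $\sigma_i\not\preceq\sigma_n$ for all $i<n$. A set is *bad* if it contains a bad sequence, and *good* otherwise. Finite sets and finite unions of good sets are good. "Almost all" means all except for a good set. The forest is *inductive* if a set is good whenever the children of its members form a good set.

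Let $Y$ be a set of nodes.

- A node $\tau$ is *below $\sigma$ in $Y$* if a downward path within $Y$, possibly of length zero, leads from $\sigma$ to $\tau$.
- A subset $Z$ is *closed in $Y$* if it contains every node that is below one of its members in $Y$.
- An *exit* of $Y$ is a node outside $Y$ whose parent is in $Y$.
- $Y$ is *admissible* if it is bad and its exits form a good set.

In an inductive forest, the following are immediate for an admissible $Y$.

- **(F1)** Deleting a good set from $Y$ leaves an admissible set. A bad subset that is closed in $Y$ is admissible.
- **(F2)** The nodes of $Y$ with no child in $Y$ form a good set. The nodes of $Y$ with a parent in $Y$ form a bad set.

Call $Y$ *saturated* if it is admissible and, for each $\sigma\in Y$, almost all $\tau\in Y$ have some $\tau'$ below them in $Y$ with $\sigma\preceq\tau'$.

**Lemma 5 (Saturation).** *In an inductive forest, every admissible set $Y$ has a saturated subset.*

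*Proof.* This is a minimal bad sequence argument [10]. For $Z$ closed in $Y$, let $Z^\sigma$ be the set of $\tau\in Z$ that have no $\tau'$ below them in $Y$ with $\sigma\preceq\tau'$. It is closed in $Y$. If the lemma fails, then every bad closed $Z$ contains some $\sigma$ with $Z^\sigma$ bad.

Put $Z_0=Y$. Choose $\sigma_n\in Z_n$, with a subtree of least height, such that $Z_{n+1}=Z_n^{\sigma_n}$ is bad. The sequence $(\sigma_n)$ is bad, so the children of its members form a bad set. The exits of $Y$ form a good set. Hence the closed set $Z$ of nodes strictly below some $\sigma_n$ in $Y$ is bad.

Take $\sigma\in Z$ with $Z^\sigma$ bad, and let $\sigma$ be strictly below $\sigma_n$. All but finitely many nodes of $Z$ lie in $Z_n$. So $Z_n^\sigma$ is bad, contrary to the choice of $\sigma_n$. ∎

### B.3 The forest of an ascending chain

Suppose $a_0<a_1<\cdots$ in $D$. Choose a world $w_n$ containing $a_{n+1}$ but not $a_n$, and choose $d_n$ with $w_n[d_n]\le a_{n+1}$. Then $w_i[d_i]\notin w_n$ for $i<n$. Lemma 3 gives a sequence of splits that is bad for the reflexive relation

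$$\sigma\preceq\tau\quad\text{iff}\quad t_\sigma\in w_\tau.$$

Grow a finite tree from each of these splits. The *left children* of a node $\sigma=(w,u,v,d)$ are fresh copies of the members of $S(u,d)$, and its *right children* are fresh copies of the members of $S(v,d)$. A left child $\tau$ has $w_\tau=u_\sigma$ and $T_\tau=x_\sigma$. A right child has $w_\tau=v_\sigma$ and $T_\tau=y_\sigma$.

This forest $\mathcal F$ is inductive. Indeed, suppose the children of a sequence $(\sigma_n)$ form a good set. By Ramsey's theorem and Lemma 3, a subsequence has $x_i\in u_n$ and $y_i\in v_n$ for all $i<n$, and so $t_i\in w_n$.

The whole of $\mathcal F$ is admissible. In any bad sequence the $t_n$ are distinct, so the levels tend to infinity.

A *fork* of a set $Y$ is a node of $Y$ with both a left child and a right child in $Y$. We first show that every admissible set has a fork, and then derive a contradiction. Both arguments remove one content from a finite set, much as labels are eliminated one at a time in the proof of Friedman's gap theorem [13].

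### B.4 Every admissible set has a fork

Suppose $Y$ is admissible and has no fork. Choose a bad sequence in $Y$ whose nodes lie in distinct trees. Let $\mathcal G$ be the forest of the nodes below them in $Y$. Exchanging $u_\sigma$ and $v_\sigma$ where necessary, we may assume that all children in $\mathcal G$ are right children. The left children of its nodes are then exits of $Y$, so Lemma 3 gives:

**(L)** No infinite sequence in $\mathcal G$ has $x_i\notin u_n$ for all $i<n$.

We weaken $\preceq$ so that a node can also be matched through its ancestors. Put $\langle\sigma\rangle=\bot$ at the roots of $\mathcal G$. Recursively put

$$k_\sigma=x_\sigma^+(\langle\sigma\rangle\vee y_\sigma),\qquad \langle\tau\rangle=k_\sigma\ \text{ for each child $\tau$ of $\sigma$ in }\mathcal G.$$

Let $[\sigma]=t_\sigma\vee\langle\sigma\rangle$, and define $\sigma\sqsubseteq\tau$ iff $[\sigma]\in w_\tau$. This relation is reflexive, and the roots form a $\sqsubseteq$-bad sequence. For every $\sigma\in\mathcal G$ and $x\in D$,

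$$x_\sigma^+[\sigma]\le k_\sigma,\tag{5}$$

$$x\langle\sigma\rangle\le\langle\sigma\rangle\vee xT_\sigma.\tag{6}$$

Inequality (5) follows from $x_\sigma^+x_\sigma\le x_\sigma^+$. Inequality (6) is trivial at a root. For a child $\tau$ of $\sigma$, use $xx_\sigma^+\le x\vee x_\sigma^+$ and $T_\tau=y_\sigma$ to obtain

$$x\langle\tau\rangle\le\langle\tau\rangle\vee x\langle\sigma\rangle\vee xT_\tau,\qquad xT_\sigma\le xx_\sigma^+T_\tau\le\langle\tau\rangle\vee xT_\tau.$$

Since $\langle\sigma\rangle\le\langle\tau\rangle$, (6) passes from $\sigma$ to $\tau$.

**Step 1: $(\mathcal G,\sqsubseteq)$ is inductive.** Let $(\sigma_n)$ be $\sqsubseteq$-bad, so that $t_i\notin w_n$ and $\langle\sigma_i\rangle\notin w_n$ for $i<n$. Suppose its children in $\mathcal G$ form a $\sqsubseteq$-good set. By Ramsey's theorem and (L), we may assume that the levels increase strictly and that $x_i\in u_n$ for all $i<n$. Then $x_n\le x_i$ for $i<n$.

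Suppose a subsequence has $k_i\notin v_n$ for all $i<n$. As $y_i\le k_i$, Lemma 3 gives, along a further subsequence, right children $\tau_i$ with $t_{\tau_i}\notin v_n$. These form a $\preceq$-bad sequence, so only finitely many are exits of $Y$. The others lie in $\mathcal G$ and satisfy $[\tau_i]=t_{\tau_i}\vee k_i\notin v_n$. They form a $\sqsubseteq$-bad sequence, contrary to assumption.

By Ramsey's theorem we may therefore assume that, for all $i<n$,

$$k_i=y_i\vee t_i\vee x_i^+\langle\sigma_i\rangle\in v_n.$$

We have $y_i\notin v_n$, since $x_i\in u_n$ and $t_i\notin w_n$. By Ramsey's theorem again, we may assume that one of the following holds for all $i<n$. Both cases use $x_it_i\le y_i\vee t_i$.

1. $t_i\in v_n$. Then $x_it_i\in w_n$, so $y_i\in w_n$. Since $t_0\in v_1\cap D_{d_1}$, we have $y_1\le t_0$. As $y_1\in w_2$, we get $t_0\in w_2$.
2. $x_i^+\langle\sigma_i\rangle\in v_n$. Multiplying by $x_i\in u_n$ shows that this element lies in $w_n$. By (6), $x_iT_i\in w_n$, and again $y_i\in w_n$. In particular $y_0\in w_1$, so $T_1\le y_0$. Thus $x_1T_1\le x_0y_0=t_0$, and $t_0\in w_2$.

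Both conclusions contradict badness.

For the rest of B.4, the notions of B.2 refer to $(\mathcal G,\sqsubseteq)$, in which $\mathcal G$ is admissible.

**Step 2: a minimal set.** Choose an admissible $Z$ for which $\Sigma=\{c(u_\sigma):\sigma\in Z\}$ is minimal under inclusion. We may shrink $Z$ so that:

**(U)** For each $\sigma\in Z$, every admissible subset of $Z$ contains some $\tau$ with $x_\sigma\in u_\tau$.

Otherwise repeated failures of (U) would give admissible sets $Z_0\supseteq Z_1\supseteq\cdots$ and nodes $\sigma_n\in Z_n$ with $x_n\notin u_\tau$ for all $\tau\in Z_{n+1}$, contrary to (L). By Lemma 5 we may shrink $Z$ further to make it saturated. This preserves $\Sigma$ and (U).

We claim that, for each $\sigma\in Z$ and each product $z$ of elements $x_\pi$ with $\pi\in Z$,

$$\Sigma^+z\,[\sigma]\in w_\tau\quad\text{for almost all }\tau\in Z.\tag{7}$$

For $\tau\in Z$, an element of the form $\Sigma^+s$ that lies in $v_\tau$ also lies in $w_\tau$, since $c(u_\tau)\in\Sigma$. So saturation gives (7) for the empty product.

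Assume (7) for $z$. The nodes at which it fails for $x_\pi z$ form a set closed in $Z$. Suppose this set is bad. Delete from it the nodes at which (7) fails for $z$, and call the result $Z'$. By (F1) and (F2), the nodes of $Z'$ with a child in $Z'$ form an admissible set. By (U), one such node $\tau$ has $x_\pi\in u_\tau$. Its child gives $\Sigma^+z[\sigma]\in v_\tau$. So $\Sigma^+x_\pi z[\sigma]\in w_\tau$, a contradiction.

**Step 3: removing a content.** For $\tau\in Z$, let $A(\tau)$ be the set of contents $c(u_\sigma)$ such that $\tau$ is strictly below $\sigma$ in $Z$. Put $Z_A=\{\tau\in Z:A(\tau)=A\}$.

Let $\tau\in Z_\Sigma$. There is a downward path $\sigma_0,\dots,\sigma_m=\tau$ in $Z$ with $\{c(u_j):j<m\}=\Sigma$. By Lemma 4 and (5), for large $N$,

$$\Sigma^+\Big(\prod_{j<m}x_j^N\Big)[\sigma_0]=\Big(\prod_{j<m}c(u_j)^+x_j^N\Big)[\sigma_0]\le\Big(\prod_{j<m}x_j^+\Big)[\sigma_0]\le[\tau].$$

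By (7), $\tau\sqsubseteq\tau'$ for almost all $\tau'\in Z$. So no bad sequence in $Z$ starts with $\tau$, and $Z_\Sigma$ is good.

Choose $A$ maximal such that $Z_A$ is bad. Then $A\ne\Sigma$. The sets $A(\tau)$ can only grow along downward paths in $Z$, so $Z_A$ is admissible. By (F1) and (F2), so is the set of its nodes that have a child in $Z_A$. Each such node $\sigma$ has $c(u_\sigma)\in A$. This contradicts the minimality of $\Sigma$.

### B.5 The final contradiction

Return to $(\mathcal F,\preceq)$. The *contents of a node* $\sigma$ are $c(u_\sigma)$ and $c(v_\sigma)$. For any $z\in D$ and any set $A$ of contents:

**(P)** If both contents of $\tau$ lie in $A$, and $A^+z$ lies in $u_\tau$ or in $v_\tau$, then $A^+z\in w_\tau$.

Choose an admissible $Y$ for which the set $\Sigma$ of contents of its nodes is minimal. By Lemma 5, take $Y$ saturated. Let $M$ be the set of non-empty products of elements $x_\sigma$ and $y_\sigma$ with $\sigma\in Y$.

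**Step 1: for each $z\in M$, almost all $\tau\in Y$ have $\Sigma^+z\in w_\tau$.** If $z$ is $x_\sigma$ or $y_\sigma$, then $t_\sigma\le\Sigma^+z$, and the claim follows from saturation and (P).

Assume the claim for $z_1$ and $z_2$. By (P), the nodes at which it fails for $z_1z_2$ form a set closed in $Y$. If this set is bad, delete the nodes at which the claim fails for $z_1$ or $z_2$. The remainder is admissible, so it has a fork $\tau$ by B.4. Then $\Sigma^+z_1\in u_\tau$ and $\Sigma^+z_2\in v_\tau$. So $\Sigma^+z_1z_2\in w_\tau$, a contradiction.

Let $Y^-$ be the set of nodes of $Y$ with a parent in $Y$. It is bad by (F2), and $T_\sigma\in M$ for each $\sigma\in Y^-$. For $A\subseteq\Sigma$, call a bad sequence in $Y^-$ *$A$-free* if some *witness* $z\in M$ satisfies $A^+z\notin w_n$ for all $n$.

**Step 2: if $b$ is a content of every node of a bad sequence in $Y^-$, then the sequence has a $\{b\}$-free subsequence.** By symmetry, and after passing to a subsequence, assume $c(u_n)=b$ for all $n$. Suppose there is no $\{b\}$-free subsequence. Then, for each $z\in M$, we have $b^+z\in w_n$ for all large $n$.

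Take $z=x_0^NT_j$ with $N$ as in Lemma 4. Then $x_0^+T_j\in w_n$ for all large $n$. Since $T_j\le t_j\notin w_n$ for $n>j$,

$$\text{for each }j,\quad x_0T_j\in w_n\ \text{ for all large }n.\tag{8}$$

As $x_0T_0\le x_0t_0\le y_0\vee t_0$, it follows that $y_0\in w_j$ for all large $j$. Fix such a $j$ with $d_j\ge d_0$. Then $T_j\le y_0$, and (8) gives $t_0\in w_n$ for large $n$. This contradicts badness.

**Step 3: a sequence that is both $A$-free and $B$-free has an $(A\cup B)$-free subsequence.** Let $z$ and $z'$ be the witnesses, and put $s=A^+z$ and $s'=B^+z'$. Then

$$(A\cup B)^+zz'=ss'\le1\vee s\vee s'.$$

If $1\notin w_n$ for infinitely many $n$, then $zz'$ is a witness for that subsequence. Otherwise fix $j$ with $1\in w_j$, so that $T_j\le1$. Then $ss'T_j\le T_j\vee s\vee s'$, which lies in no $w_n$ with $n>j$. So $zz'T_j$ is a witness for a tail.

**Step 4: removing a content.** By Step 2, an $A$-free sequence exists for some $A$. Choose such an $A$ maximal, and let $z$ be a witness. By Step 1, $A\ne\Sigma$. The set

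$$Z=\{\tau\in Y^-:A^+z\notin w_\tau\}$$

is bad. Let $Z'$ consist of the nodes of $Z$ with both contents in $A$.

A bad sequence in $Z\setminus Z'$ would be $A$-free, and it would have a subsequence with a common content $b\notin A$. Steps 2 and 3 would then contradict the maximality of $A$. So $Z\setminus Z'$ is good and $Z'$ is bad.

By (P), each child of a node of $Z'$ either lies in $Z$ or is an exit of $Y$. Hence $Z'$ is admissible. All its contents lie in $A$, contrary to the minimality of $\Sigma$. So $D$ has no infinite ascending chain. ∎
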